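\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}

\title{Super-model generalization bounds:\\A proof by rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the generalization bounds of He and Tao for pre-training and fine-tuning. The original argument invokes McAllester's PAC-Bayesian theorem. The known short proofs of that theorem either estimate an exponential moment of a nonlinear function of the generalization gap, or optimize a free parameter against the KL divergence. We replace this step by rounding the rescaled gap down to an integer. The whole proof, including the concentration estimate, takes under a page and gives smaller constants than those of He and Tao. Their printed statements contain a sign error in a log-determinant. We prove the corrected statements in full, recover the printed ones under a condition on the determinant, and show by an example that the printed ones are false in general.
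\end{abstract}

\section{Introduction}

A super model, or foundation model, is trained once on a large source sample and later adapted to a target domain with little data. \citet{he2022} describe each of the two training stages by an Ornstein-Uhlenbeck process. The learned parameters then have the Gaussian laws
\begin{equation}
\label{eq:laws}
Q_{PT}=\mathcal N(0,\Sigma_{PT}),\qquad Q_{FT}=\mathcal N(\theta_{FT},\Sigma_{FT}).
\end{equation}
Their main result, Theorem 2, compares the expected risk $R$ of the fine-tuned model with its empirical risk $\hat R$ on $N_{FT}$ target examples. With probability at least $1-\delta$,
\begin{equation*}
R(Q_{FT})\le \hat R(Q_{FT})+\sqrt{\frac{D(Q_{FT},Q_{PT})+2\log(1/\delta)+2\log N_{FT}+4}{4N_{FT}-2}},
\end{equation*}
where the domain discrepancy is twice the KL divergence,
\begin{equation}
\label{eq:DFT}
D(Q_{FT},Q_{PT})=-\log\det(\Sigma_{PT}^{-1}\Sigma_{FT})+\tr(\Sigma_{PT}^{-1}\Sigma_{FT}-I)+\theta_{FT}^\top\Sigma_{PT}^{-1}\theta_{FT}.
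\end{equation}
Their Theorem 1 is the analogous bound for pre-training.

Eq.~\eqref{eq:DFT} includes one correction. He and Tao print $+\log\det$ in both theorems, although their KL computations produce the minus sign. The correction is necessary, because with the plus sign the theorems are false (Proposition~\ref{prop:false}).

The probabilistic work in these bounds is done by the theorem of \citet{mcallester1999}, which He and Tao quote. In this paper, we prove the bounds without quoting any PAC-Bayesian result. Let $x$ be the generalization gap on $N$ examples, multiplied by $\sqrt{2N}$. The goal is to bound $x^2$, while elementary concentration controls the linear expressions $2kx-k^2$. The two are linked by
\begin{equation}
\label{eq:round}
x^2=(2kx-k^2)+(x-k)^2\le(2kx-k^2)+1\qquad\text{for }k=\lfloor x\rfloor .
\end{equation}
Since $x\le\sqrt{2N}$, at most $\sqrt{2N}$ positive integers $k$ can occur, and we simply add up their contributions.

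This observation has the following consequences:
\begin{itemize}
\item Both theorems follow from a variance bound, one use of Markov's inequality, one use of Jensen's inequality, and eq.~\eqref{eq:round}.
\item The constants improve. The term $2\log N+4$ becomes $\log(2N)+2$, and the denominator $4N-2$ becomes $4N$.
\item Weighting the integers removes $\log N$ and gives the rate $\mathcal O(1/\sqrt N)$ announced by He and Tao.
\end{itemize}

\section{Background}

This section reviews the diffusion model and the existing proofs of square-root PAC-Bayesian bounds. These proofs share with ours Markov's inequality and the change of measure of \citet{donsker1975}. They differ in how they reach the square root. Write $\Delta=R(\theta)-\hat R(\theta)$.

\textbf{Generalization of SGD.} The Ornstein-Uhlenbeck description of stochastic gradient descent (SGD) is developed by \citet{mandt2017}. \citet{he2019} combine it with McAllester's theorem, and \citet{he2022} extend the combination to two stages. \citet{tang2026} use the same Gaussian divergence in another setting, with the correct sign.

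\textbf{Nonlinear exponential moments.} Three versions of this approach are standard.

(1) \citet{mcallester2003} starts from Hoeffding's tail inequality and integrates the tail to bound $\E e^{(2N-1)\Delta^2}$.

(2) \citet{maurer2004} bounds an exponential moment of the binary relative entropy by reducing to Bernoulli losses and estimating a binomial sum. Pinsker's inequality then gives the square root.

(3) \citet{hellstrom2020}, in the corrected version of their paper, start from a sub-Gaussian estimate such as Hoeffding's lemma. They convert it into a bound on $\E e^{c\Delta^2}$ by \citet[Theorem 2.6]{wainwright2019}, whose proof integrates over an auxiliary Gaussian variable. This is the shortest earlier route that we know.

Each version needs a separate lemma on a nonlinear moment. Each also needs a second convexity argument to move the posterior average inside the nonlinear function. Our exponent is linear in $\Delta$, so both steps disappear.

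\textbf{Union bounds over a parameter.} The works closest to ours use the linear exponent $\lambda\Delta$ and a union bound over a grid of values of $\lambda$. This idea is due to \citet{langford2001} and Catoni; see \citet{catoni2007}. \citet[Theorem 2.4]{alquier2024} states the resulting bound with the minimization over the grid still to be done. The geometric grids of \citet{seldin2012} and \citet{vanerven2014} lose a multiplicative factor. \citet{rodriguez2024} avoid that loss by splitting into events according to the size of the KL divergence and optimizing $\lambda$ on each event; see also \citet{hellstrom2024}.

Our proof belongs to this family, with the grid $\lambda=k\sqrt{8N}$. What we add is this spacing, together with the choice of $k$ from the gap itself. The gap is bounded, so large divergences need no separate treatment, and eq.~\eqref{eq:round} replaces the optimization. We are not aware of an earlier proof that proceeds in this way. The contribution is the shorter argument only: for example, Maurer's bound is numerically sharper than our Lemma~\ref{lem:main}.

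\section{Notations and preliminaries}

A training sample $S=(z_1,\dots,z_N)$ consists of $N\ge1$ independent copies of a random example $z$. The loss $\ell(\theta,z)$ is jointly measurable in the parameter $\theta\in\mathbb R^d$ and the example. The expected and empirical risks are
\begin{equation*}
R(\theta)=\E_z\,\ell(\theta,z),\qquad \hat R(\theta)=\frac1N\sum_{i=1}^N\ell(\theta,z_i).
\end{equation*}
Their averages over $\theta\sim Q$ are written $R(Q)$ and $\hat R(Q)$. The subscripts $PT$ and $FT$ mark pre-training and fine-tuning, and the risks of each stage refer to the data of that stage.

\begin{assumption}
\label{as:main}
The loss takes values in $[0,1]$, and the fine-tuning sample is independent of the pre-training stage.
\end{assumption}

Assumption~\ref{as:main} is in force throughout. He and Tao leave it implicit. It consists of the hypotheses needed to apply McAllester's theorem with $Q_{PT}$ as the prior, as they do.

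\begin{definition}[Discrepancy]
Let $P=\mathcal N(0,\Lambda)$ and $Q=\mathcal N(m,\Sigma)$ have positive definite covariances, and put $M=\Lambda^{-1}\Sigma$. Their discrepancy is
\begin{equation*}
D(Q,P)=-\log\det M+\tr(M-I)+m^\top\Lambda^{-1}m .
\end{equation*}
\end{definition}

We have $D(Q,P)\ge0$, because every eigenvalue $s$ of $M$ is positive and $s-1-\log s\ge0$.

\section{Diffusion processes in the two stages}
\label{sec:diffusion}

We recall the model of He and Tao and check that it yields the laws in eq.~\eqref{eq:laws}. In each stage, the risk is replaced by its quadratic expansion at a minimum $m$, with Hessian $A$. The gradient noise is Gaussian with a constant positive definite covariance $C$. With learning rate $\eta$ and batch size $b$, the output of SGD is identified with the stationary law of
\begin{equation*}
\mathrm d\theta_t=-A(\theta_t-m)\,\mathrm dt+\sqrt{\eta/b}\;C^{1/2}\,\mathrm dB_t ,
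\end{equation*}
where $B_t$ is a standard Brownian motion. The model assumes that this law exists. Hence $A$ is positive definite, since along a null vector of $A$ the process would be a Brownian motion. The solution is
\begin{equation*}
\theta_t=m+e^{-At}(\theta_0-m)+\sqrt{\eta/b}\int_0^te^{-A(t-u)}C^{1/2}\,\mathrm dB_u .
\end{equation*}
The middle term tends to zero and the last term is a centered Gaussian. The stationary law is therefore $\mathcal N(m,\Sigma)$, with the positive definite covariance
\begin{equation}
\label{eq:cov}
\Sigma=\frac\eta b\int_0^\infty e^{-Au}Ce^{-Au}\,\mathrm du .
\end{equation}
The model places the minimum at $0$ in pre-training and at $\theta_{FT}$ in fine-tuning, which gives eq.~\eqref{eq:laws}. Formula \eqref{eq:cov} is needed only for the counterexample.

\section{Generalization analysis of the two stages}

This section states the results. Their proofs are in Section~\ref{sec:proofs}.

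\subsection{A uniform bound for Gaussian models}

\begin{lemma}
\label{lem:main}
Fix $\delta\in(0,1)$ and a nondegenerate Gaussian $P=\mathcal N(0,\Lambda)$. With probability at least $1-\delta$ over $S$, all nondegenerate Gaussians $Q$ simultaneously satisfy
\begin{equation*}
R(Q)\le\hat R(Q)+\sqrt{\frac{D(Q,P)+2\log(1/\delta)+\log(2N)+2}{4N}} .
\end{equation*}
\end{lemma}

Since the bound is simultaneous, the mean and covariance of $Q$ may depend on the sample in any way.

\subsection{Generalization bounds}

The next two statements are Theorems 1 and 2 of \citet{he2022}, with the sign corrected.

\begin{theorem}[Pre-training]
\label{thm:PT}
Let $\delta\in(0,1)$ and $P=\mathcal N(0,I)$. With probability at least $1-\delta$ over the pre-training sample,
\begin{equation*}
R(Q_{PT})\le \hat R(Q_{PT})+\sqrt{\frac{D(Q_{PT},P)+2\log(1/\delta)+2\log N_{PT}+4}{4N_{PT}-2}},
\end{equation*}
where $D(Q_{PT},P)=-\log\det\Sigma_{PT}+\tr(\Sigma_{PT}-I)$.
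\end{theorem}

\begin{theorem}[Fine-tuning]
\label{thm:FT}
Let $\delta\in(0,1)$. With probability at least $1-\delta$ over the fine-tuning sample,
\begin{equation*}
R(Q_{FT})\le \hat R(Q_{FT})+\sqrt{\frac{D(Q_{FT},Q_{PT})+2\log(1/\delta)+2\log N_{FT}+4}{4N_{FT}-2}},
\end{equation*}
where $D(Q_{FT},Q_{PT})$ is given by eq.~\eqref{eq:DFT}.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:PT} keeps the assumption of He and Tao that the pre-trained minimum is at the origin. A minimum $m$ that depends on the sample cannot be moved there for free, since the prior would move with it. Lemma~\ref{lem:main} covers that case with the extra term $\|m\|^2$ in $D$. In Theorem~\ref{thm:FT} the translation is harmless, because it involves only the pre-training data.
\end{remark}

For a fixed discrepancy, these bounds are of order $\sqrt{(\log N)/N}$. The logarithm can be removed, as is known from other weighted union bounds \citep{seldin2012}.

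\begin{proposition}
\label{prop:rate}
Lemma~\ref{lem:main} also holds with the conclusion
\begin{equation*}
R(Q)\le\hat R(Q)+\sqrt{\frac{D(Q,P)+2\log(4/\delta)}{2N}} .
\end{equation*}
\end{proposition}

\subsection{Impact of the sign in the domain discrepancy}

Let $(M,N)$ be $(\Sigma_{PT},N_{PT})$ in pre-training and $(\Sigma_{PT}^{-1}\Sigma_{FT},N_{FT})$ in fine-tuning. By the \emph{printed bounds} we mean Theorems~\ref{thm:PT} and~\ref{thm:FT} as they appear in \citet{he2022}, where $D$ is replaced by
\begin{equation*}
D^+=D+2\log\det M .
\end{equation*}
The corrected bounds imply the printed ones when $\det M\ge1$. The smaller constants of Lemma~\ref{lem:main} extend this range.

\begin{corollary}
\label{cor:printed}
In either stage, with probability at least $1-\delta$, the printed inequality holds whenever $\det M\ge e^{-1}\sqrt{2/N}$.
\end{corollary}

Some restriction on $M$ is unavoidable.

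\begin{proposition}
\label{prop:false}
Fix either stage, any $N\ge1$, and any $\delta\in(0,1/2)$. There is a one-dimensional problem with a smooth loss in $[0,1]$, a locally quadratic risk, and Gaussian gradient noise of constant variance, for which the printed inequality is well defined and fails with probability $1/2$.
\end{proposition}

\begin{remark}
For $d=1$, the dimension-dependent discrepancy $\tilde D$ of He and Tao equals $D^+$. The same example therefore refutes their Corollary 1 as printed.
\end{remark}

\section{Discussion and future work}

The corrected bounds rest on three facts: the loss is bounded, the prior is independent of the sample, and the learned law is Gaussian. We close with two comments on their scope.

\begin{itemize}
\item \textbf{Other output laws.} Gaussianity is used only to evaluate $\E_Q\log(q/p)$ in eq.~\eqref{eq:ratio} below. The same proof applies to any positive densities $p$ and $q$, with $D$ replaced by twice their KL divergence.
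\item \textbf{Modeling error.} As in the original paper, the results concern the stationary law of the diffusion. Carrying them over to finitely many SGD steps on a non-quadratic loss would require an approximation estimate, which we do not provide.
\end{itemize}

\section{Proofs}
\label{sec:proofs}

Sections~\ref{sec:pflemma} and~\ref{sec:pfthm} contain the entire proof of the two theorems. The remaining subsections prove the supplementary statements.

\subsection{Proof of Lemma \ref{lem:main}}
\label{sec:pflemma}

The first paragraph below is the standard proof of the lemma of \citet{hoeffding1963}, included so that nothing is left to a citation.

\begin{proof}
Put $X(\theta)=\sqrt{2N}\,(R(\theta)-\hat R(\theta))$ and $K=\lfloor\sqrt{2N}\rfloor$. For fixed $\theta$, the function $\psi(t)=\log\E_z e^{t(R(\theta)-\ell(\theta,z))}$ has $\psi(0)=\psi'(0)=0$. Its second derivative is the variance of $\ell$ under the law of $z$ reweighted in proportion to $e^{-t\ell}$. This is at most $1/4$, since $|\ell-\frac12|\le\frac12$. Hence $\psi(t)\le t^2/8$, and by independence
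\begin{equation}
\label{eq:mgf}
\E_S\,e^{2kX(\theta)-k^2}=e^{N\psi(k\sqrt{8/N})-k^2}\le1\qquad\text{for every }k .
\end{equation}

Average eq.~\eqref{eq:mgf} over $\theta\sim P$ and sum over $k=1,\dots,K$. By Markov's inequality, with probability at least $1-\delta$,
\begin{equation}
\label{eq:event}
\sum_{k=1}^K\E_P\,e^{2kX-k^2}\le\frac K\delta .
\end{equation}

Fix a sample satisfying eq.~\eqref{eq:event} and any $Q=\mathcal N(m,\Sigma)$, and write $D=D(Q,P)$. Since $\E_Q\,\theta\theta^\top=\Sigma+mm^\top$, the densities $q$ and $p$ satisfy
\begin{equation}
\label{eq:ratio}
2\,\E_Q\log\frac qp=\log\frac{\det\Lambda}{\det\Sigma}+\E_Q\big[\theta^\top\Lambda^{-1}\theta-(\theta-m)^\top\Sigma^{-1}(\theta-m)\big]=D .
\end{equation}
Let $x=\E_QX\le\sqrt{2N}$. We claim that
\begin{equation*}
x\le\sqrt{1+D/2+\log(K/\delta)} .
\end{equation*}
This is clear if $x<1$. Otherwise $k=\lfloor x\rfloor$ is one of the indices in eq.~\eqref{eq:event}, so Jensen's inequality and $(x-k)^2\le1$ give
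\begin{equation}
\label{eq:chain}
\log\frac K\delta\;\ge\;\log\E_Q\Big[e^{2kX-k^2}\,\frac pq\Big]\;\ge\;2kx-k^2-\frac D2\;\ge\;x^2-1-\frac D2 .
\end{equation}
This proves the claim. Divide it by $\sqrt{2N}$ and use $2\log K\le\log(2N)$.
\end{proof}

\subsection{Proof of Theorems \ref{thm:PT} and \ref{thm:FT}}
\label{sec:pfthm}

\begin{proof}
For Theorem~\ref{thm:PT}, apply Lemma~\ref{lem:main} with $P=\mathcal N(0,I)$ and $Q=Q_{PT}$. For Theorem~\ref{thm:FT}, condition on the pre-training stage. This fixes $Q_{PT}$ and does not change the law of the fine-tuning sample, so the lemma applies with $P=Q_{PT}$ and $Q=Q_{FT}$. In both cases, use $\log(2N)+2\le2\log N+4$ and $4N\ge4N-2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rate}}

\begin{proof}
The weights $1/(k(k+1))$, $k\ge1$, sum to one. By eq.~\eqref{eq:mgf} and Markov's inequality, with probability at least $1-\delta$,
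\begin{equation*}
\sum_{k\ge1}\frac{\E_P\,e^{2kX-k^2}}{k(k+1)}\le\frac1\delta .
\end{equation*}
For $x\ge1$ and $k=\lfloor x\rfloor$, eq.~\eqref{eq:chain} now holds with $k(k+1)\le2x^2$ in place of $K$. Since $\log(x^2/2)\le x^2/2-1$, we obtain
\begin{equation*}
x^2\le1+\frac D2+\log\frac{2x^2}\delta\le\frac D2+\log\frac4\delta+\frac{x^2}2 .
\end{equation*}
Thus $x\le\sqrt{D+2\log(4/\delta)}$, which is also true when $x<1$. Divide by $\sqrt{2N}$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:printed}}

\begin{proof}
The condition $\det M\ge e^{-1}\sqrt{2/N}$ is equivalent to
\begin{equation*}
D+\log(2N)+2\le D^++2\log N+4 .
\end{equation*}
Apply Lemma~\ref{lem:main} as in Section~\ref{sec:pfthm}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:false}}

\begin{proof}
Let $z=(\rho,\phi)$ be the polar coordinates of a standard Gaussian vector in the plane, so that $\phi$ is uniform and independent of $\rho$. Choose a smooth $r:\mathbb R\to[\frac14,\frac34]$ with $r(\theta)=\frac14+\frac12\theta^2$ for $|\theta|\le\frac12$, and set
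\begin{equation*}
\ell(\theta,z)=r(\theta)+\tfrac14\sin(\rho\theta+\phi)\in[0,1].
\end{equation*}
For every $\theta$, the angle $\rho\theta+\phi$ is uniform modulo $2\pi$ and independent of $\rho$. Therefore $R=r$ and
\begin{equation*}
\partial_\theta\ell(\theta,z)=r'(\theta)+\tfrac14\rho\cos(\rho\theta+\phi)\sim\mathcal N\big(R'(\theta),\tfrac1{16}\big).
\end{equation*}
This is the model of Section~\ref{sec:diffusion} with $m=0$, $A=1$ and $C=1/16$. Here the drift is the gradient of $R$, as in the equations of He and Tao. With batch size one, eq.~\eqref{eq:cov} gives the output law $Q=\mathcal N(0,\Sigma)$, where $\Sigma=\eta/32$.

Let $s\in(0,1]$. For the pre-training bound, take $\eta_{PT}=32s$. For the fine-tuning bound, use this problem in both stages, with any $\eta_{PT}>0$ and $\eta_{FT}=s\,\eta_{PT}$. In each case $M=s$, and the numerator in the printed bound is
\begin{equation*}
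\log s+s+3+2\log(N/\delta).
\end{equation*}
It is positive at $s=1$ and tends to $-\infty$ as $s\to0$, so we can choose $s$ to make it zero. The printed inequality then reads $R(Q)\le\hat R(Q)$. However,
\begin{equation*}
\hat R(Q)-R(Q)=\frac1{4N}\sum_{i=1}^Ne^{-\Sigma\rho_i^2/2}\sin\phi_i .
\end{equation*}
Given $\rho_1,\dots,\rho_N$, this is a sum of independent symmetric variables without atoms. It is therefore negative with probability exactly $1/2$, which exceeds $\delta$.
\end{proof}

\end{document}
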